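# Heavy Tails Make Deep Layer Norm Networks Learnable in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-degenerate ReLU networks with one hidden layer can be learned efficiently from random examples. For deeper networks, general algorithms take exponential time, and under Gaussian inputs the problem is cryptographically hard even when the weights are randomly perturbed. We show that residual ReLU networks with Layer Norm (LN) before each block can be learned in polynomial time when the inputs have an isotropic polynomial tail, as the multivariate Student-$t$ distribution does. The depth may be any fixed polynomial in the dimension, and the learner makes no queries. From random examples with noisy scalar labels, our algorithm recovers the layers and their weights under a non-degeneracy condition that holds after a small random perturbation. With noiseless labels, it approximates the network on the whole input space in time polynomial in the number of accurate digits requested, however large the network's Lipschitz constant is. Finally, we show that the tail is needed: under Gaussian inputs, recovering the weights of the same class from noisy labels takes exponentially many examples.

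## 1 Introduction

A basic question of learning theory is which neural networks can be learned efficiently from random examples. For one hidden layer there is a satisfactory answer. If the inputs are Gaussian and the weights are non-degenerate, tensor methods recover the network in polynomial time [1, 2, 3].

Depth has resisted such an answer. The algorithm of Chen, Klivans and Meka [4] handles deep ReLU networks, but takes time exponential in their size. Daniely, Srebro and Vardi [5] showed that the assumptions which work for one hidden layer stop working at two: under a cryptographic assumption, learning is hard even for Gaussian inputs and randomly perturbed weights. This leaves open which natural assumptions make deep ReLU networks learnable in time polynomial in their dimension, size and depth.

We give an answer for residual networks that normalise the input of each block. Such a block has bounded output. On a very large input, every block therefore sees almost the same vector, and the network is close to a shallow one. Recent extraction attacks exploit this using chosen queries [6, 7]. A passive learner cannot choose its inputs, so it cannot take finite differences or search for the boundary of a neuron. Under a heavy-tailed distribution, however, it occasionally receives a polynomially large input. We show that averages over these rare examples determine the whole network, including its behaviour on typical inputs, where it need not resemble a shallow network. Our contributions are as follows:

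- Theorem 1 recovers the layers and weights of a regular network from noisy random examples in polynomial time. Proposition 1 shows that randomly perturbed networks are regular.
- Theorem 2 shows that, with noiseless labels, polynomially many examples give exponentially accurate predictions on all of $\mathbb R^d$.
- Proposition 2 shows that Theorem 1 fails, even with unlimited computation, if large inputs are superpolynomially rare.

To our knowledge, these are the first polynomial-time guarantees for learning smoothed ReLU networks of polynomial depth from random examples.

## 2 Preliminaries and Problem Setting

Let $d\ge3$, let $|\cdot|$ be the Euclidean norm, and put
$$\sigma(t)=\max(t,0),\qquad N(x)=\frac{x}{\sqrt{|x|^2+1}}.$$
A network has $m$ neurons, divided into non-empty layers $J_1,\dots,J_L$. We write $l(j)$ for the layer of neuron $j$, and $i\prec j$ if $l(i)<l(j)$. On input $x^0=x\in\mathbb R^d$, it computes
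$$h_l=N(x^{l-1}),\qquad x^l=x^{l-1}+\sum_{j\in J_l}a_j\,\sigma(w_j\cdot h_l),$$
where $a_j,w_j\in\mathbb R^d$. By homogeneity of $\sigma$, we take $|w_j|=1$. The *standard* network outputs $e\cdot x^L$ for some $e\in\mathbb R^d$. We allow the more general output
$$f_\theta(x)=e\cdot x+c\cdot h_L+\sum_{j=1}^m b_j\,\sigma(w_j\cdot h_{l(j)}),\tag{1}$$
which is the standard one when $b_j=e\cdot a_j$ and $c=0$. The vector $\theta$ lists $e$, $c$, all $w_j$ and $b_j$, and the $a_j$ with $j\notin J_L$.

The map $N$ is RMS normalisation after rescaling the residual stream and absorbing the gains into the $w_j$. Networks with mean-subtracting LN on centred inputs also have the form (1), on the hyperplane of centred vectors.

Two operations leave $f_\theta$ unchanged: permuting the neurons within a layer, and replacing $(w_j,c)$ by $(-w_j,\,c+b_jw_j)$ for some $j\in J_L$. An estimate $\hat\theta$ is **$\xi$-accurate** if it has the correct layer widths and lies within distance $\xi$ of a vector obtained from $\theta$ by these operations.

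The learner knows $d$, $m$ and the constants in the assumptions below. It receives independent examples $(x,y)$ with $x\sim\mathcal D$ and
$$y=f_\theta(x)+\zeta,\qquad \mathbb E[\zeta\mid x]=0,\qquad \mathbb E[\zeta^2\mid x]\le\kappa .$$
Running time counts arithmetic operations, comparisons and square roots.

For a unit vector $v$, let $\Pi_v=I-vv^\top$. Vectors $v_i$ are **$\gamma$-independent** if $|\sum_i t_iv_i|\ge\gamma|t|$ for all $t$. Throughout, $K\ge1$ denotes a quantity bounded by a fixed polynomial in $d,m,\kappa$. It may change from line to line, and the polynomial may depend on the constants $k,\nu$ below.

## 3 Theoretical Results

Fix an integer $k\ge1$ and a number $\nu>0$, and let $\kappa\ge1$.

**Assumption 1 (Heavy tail).** The restriction of $\mathcal D$ to $\{|x|\ge\kappa\}$ is rotation invariant, and
$$\Pr(r\le|x|\le2r)\ge \kappa^{-1}r^{-\nu}\qquad\text{for all } r\ge\kappa .$$

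**Assumption 2 (Regular weights).**

- (a) The norms $|e|,|c|,|a_j|$ are at most $\kappa$, and $1/\kappa\le|b_j|\le\kappa$.
- (b) The tensors $w_1^{\otimes k},\dots,w_m^{\otimes k}$ are $1/\kappa$-independent. So is every family of at most three of the $w_j$.
- (c) For each $l<L$, the following vectors are $1/\kappa$-independent:
$$v_i=\big((w_j\cdot a_i)\,\Pi_{w_j}w_i\big)_{j\in J_{l+1}},\qquad i\in J_l .$$

Assumption 1 places no restriction on $\mathcal D$ inside the ball of radius $\kappa$. It holds with $\kappa=O_\nu(\sqrt d)$ for the Student-$t$ distribution with $\nu$ degrees of freedom. Indeed, such a vector is $g/S$, where $g$ is standard Gaussian and the independent scalar $S$ has density at least $c_\nu s^{\nu-1}$ on $(0,2]$.

Part (b) of Assumption 2 is the kind of condition used for one hidden layer [3], while part (c) says that each layer is visible to the next. Neither requires the residual branches to be small, and both hold after smoothing.

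**Proposition 1.** *Take a standard network whose weight vectors have norm at most $B$, and whose widths satisfy*
$$m\le\binom{d+k-1}{k},\qquad |J_l|\le(d-1)\min(d,|J_{l+1}|)\quad\text{for }l<L.$$
*Add independent $\mathcal N(0,\tau^2)$ noise to every weight, where $0<\tau\le1$. With probability at least $1-\delta$, the resulting network satisfies Assumption 2 with $\kappa=\mathrm{poly}(d,m,B,1/\tau,1/\delta)$.*

For the common block width $4d$, the choice $k=2$ permits depth up to $d/8$. Larger constants $k$ permit any polynomial depth.

### 3.1 Noisy random examples reveal every layer

**Theorem 1.** *Under Assumptions 1 and 2, there is an algorithm that, for all $\xi,\delta\in(0,1)$, uses $\mathrm{poly}(d,m,\kappa,1/\xi,1/\delta)$ examples and time, and returns a $\xi$-accurate estimate with probability at least $1-\delta$. The degree of the polynomial depends only on $k$ and $\nu$.*

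*Proof sketch.* For a unit vector $u$ and large $\rho$,
$$f_\theta(\rho u)\approx\rho\,e\cdot u+f_1(u)+\rho^{-1}f_2(u).$$
Here $f_1$ is a shallow network containing the neurons of all layers. Tensor decomposition recovers these neurons, but gives neither their layers, their signs, nor the vectors $a_j$.

That information is in $f_2$, which is a sum of cubic forms, each multiplied by at most two of the functions $\operatorname{sign}(w_j\cdot u)$. We prove that this dictionary is polynomially well conditioned, even when $m\gg d$. Linear regression therefore recovers its coefficients. The coefficient of a pair of neurons shows whether one feeds the other and what it writes to the residual stream. The coefficients of single neurons then give the signs. The full proof is in Appendix B. ∎

All layers are estimated together, so errors do not compound with depth. To pass from weights to predictions, let $g_l(z)$ be the contribution to (1) of the layers after $l$, including $c\cdot h_L$, when they are run from $x^l=z$. Let $\Lambda$ be the largest Lipschitz constant of $g_0,\dots,g_{L-1}$.

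**Corollary 1.** *If $\hat\theta$ is $\xi$-accurate and $\xi\le1$, then for every $x\in\mathbb R^d$,*
$$|f_{\hat\theta}(x)-f_\theta(x)|\le\xi|x|+K(1+\Lambda)\xi .$$

*Proof.* Replace the true layers by the estimated ones, one at a time, starting with the first. Since $|N|\le1$, each replacement changes that layer's output and its direct contribution to (1) by at most $K\xi$, whatever its input. The remaining true layers amplify the former change by at most $\Lambda$. Replacing $e$ costs at most $\xi|x|$. ∎

### 3.2 Exact labels remove the Lipschitz constant

The constant $\Lambda$ can be exponential in the depth. Without label noise, this does not affect learnability.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $\zeta=0$. There is an algorithm that uses $\mathrm{poly}(d,m,\kappa,1/\delta)$ examples and $\mathrm{poly}(d,m,\kappa,1/\delta,\log(1/\xi))$ time. With probability at least $1-\delta$, it returns a $\xi$-accurate $\hat\theta$ such that*
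$$|f_{\hat\theta}(x)-f_\theta(x)|\le\xi\,(1+|x|)\qquad\text{for all }x\in\mathbb R^d .$$

*Proof sketch.* On large inputs, the derivatives of the network with respect to its weights are polynomially bounded at every depth. The same dictionary shows that the Jacobian on a random sample of such inputs is well conditioned. Theorem 1 therefore supplies a point from which a Gauss–Newton iteration converges geometrically. Since $\log(1+\Lambda)$ is polynomial, Corollary 1 finishes the argument. The full proof is in Appendix C. ∎

In particular, smoothed networks are PAC learnable in polynomial time, with respect to squared loss, under every Student-$t$ distribution with $\nu>2$.

### 3.3 Is the heavy tail necessary?

One might suspect that regularity alone is responsible for Theorem 1. The next result shows otherwise.

**Proposition 2.** *Fix an integer $s\ge1$, let $d$ be sufficiently large, and let $\mathcal D$ be any distribution on $\mathbb R^d$. There are two standard networks of depth $d^{s+2}+1$ that satisfy Assumption 2 with $k=s+3$ and $\kappa=\mathrm{poly}(d)$ and have the following property. Under $\mathcal N(0,1)$ label noise, any learner that is $1/2$-accurate on each with probability at least $2/3$ needs at least*
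$$\frac1{18}\Big(\Pr_{\mathcal D}(|x|>d^s)+d^{2s}\exp(-d/3)\Big)^{-1}$$
*examples. For standard Gaussian inputs and $s=1$, this is $\exp(\Omega(d))$.*

*Proof sketch.* Regular layers can contract inputs of moderate norm to an exponentially small neighbourhood of the origin. The last layer is then visible only on large inputs. The full proof is in Appendix D. ∎

## 4 Related Work

**Learning from random examples.** Our first stage is the method of Hermite tensors developed for one hidden layer [1, 2, 3], with the decomposition algorithm analysed in [8]. Positive results for deeper networks are of a different kind. Chen et al. [4] need no regularity, but their running time is exponential in the size. Daniely et al. [9] learn random networks of constant depth, with an exponent that grows with the accuracy. Allen-Zhu and Li [10] treat quadratic activations at very slowly growing depth, and Arora et al. [11] treat sparse random generative models. The hardness results [5, 12] concern Gaussian inputs and networks without normalised residual blocks. That a small fraction of easy examples can make a hard target learnable is known for gradient-based learning of parities [13].

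**Learning from queries.** Extraction methods for ReLU networks locate the boundaries of neurons and use the way they bend to order the layers [14, 15, 16]. Our pair coefficients play the same role, but are obtained by averaging. As in [16], we absorb undetermined signs in a linear term. The closest work is the extraction of GPT-2 in [6], which observes that large inputs make the blocks of a pre-LN transformer act in parallel, and separates the first terms of the expansion in the input scale; see also [7]. Lemma 1 is a quantitative form of that expansion for our model, and we do not claim its idea. Those attacks choose their inputs. What is new here is that random inputs of polynomial size, with label noise of constant variance, suffice.

## 5 Conclusions

We have shown that regular pre-LN ReLU networks of polynomial depth can be learned from heavy-tailed random examples in polynomial time, and that large inputs are necessary for recovering their weights from noisy labels.

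The result has limits. Our networks have no biases, their residual stream has the dimension of the input, and the tail must be isotropic. The polynomials have large degree, and we make no claim about gradient descent from a random start. With noisy labels, the prediction guarantee depends polynomially on $\Lambda$. Finally, Proposition 2 concerns weights, and does not decide whether prediction alone is tractable for this class under Gaussian inputs.

## Appendix A: Auxiliary Results

We write $x=\rho u$ with $\rho=|x|$, and $\|\cdot\|$ for the $L^2$ norm under the uniform distribution on the unit sphere. Recall that $\Pr(|w\cdot u|\le t)\le C\sqrt d\,t$ for every unit vector $w$. We use two published results.

**Fact 1 (Robust tensor decomposition [8]).** Let $T=\sum_{j\le m}p_j\otimes q_j\otimes z_j$, with factors of dimension at most $D$ and norms in $[\gamma,1/\gamma]$. Suppose that the family $(p_j)$, the family $(q_j)$, and every pair of the $z_j$ are $\gamma$-independent. A randomised polynomial-time algorithm, given $T$ up to error $1/\mathrm{poly}(D,1/\gamma,1/\xi,1/\delta)$, returns the $m$ rank-one terms, up to order and error $\xi$, with probability at least $1-\delta$.

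**Fact 2 (Gaussian polynomials [17, 18]).** If $p$ is a non-zero polynomial of degree at most $n$ in a standard Gaussian vector, then
$$\mathbb Ep^4\le9^n(\mathbb Ep^2)^2,\qquad \Pr\big(|p|\le t\,(\mathbb Ep^2)^{1/2}\big)\le Cn\,t^{1/n}.$$

By the Hermite expansion, $\mathbb Ep^2$ is at least the sum of the squared coefficients of top degree. In particular, for cubic forms on $\mathbb R^d$, the norm $\|\cdot\|$ and the coefficient norm in any orthonormal basis agree up to a factor $K$.

Define
$$P_l(u)=\sum_{i:\,l(i)<l}a_i\sigma(w_i\cdot u),\qquad f_1(u)=c\cdot u+\sum_jb_j\sigma(w_j\cdot u),$$
$$f_2(u)=c^\top\Pi_uP_L(u)+\sum_jb_j\,\mathbf 1[w_j\cdot u>0]\;w_j^\top\Pi_uP_{l(j)}(u).$$

**Lemma 1 (Large inputs).** *For $\rho\ge K$ and every $l$,*
$$h_l=u+\rho^{-1}\Pi_uP_l(u)+O(K\rho^{-2}),\qquad DN(x^{l-1})=\rho^{-1}\Pi_u+O(K\rho^{-2}).$$
*Moreover,*
$$f_\theta(\rho u)=\rho\,e\cdot u+f_1(u)+\rho^{-1}f_2(u)+R_\rho(u),$$
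*where $\sup|R_\rho|\le K/\rho$ and $\|R_\rho\|\le K\rho^{-3/2}$.*

*Proof.* Since $|N|\le1$, we have $|x^{l-1}-x|\le m\kappa$ for all $l$. For $|z|\le m\kappa$ and $\rho\ge K$, Taylor expansion gives
$$N(\rho u+z)=u+\rho^{-1}\Pi_uz+O(K\rho^{-2}).$$
Hence $h_l=u+O(K/\rho)$ for all $l$, and so $x^{l-1}-x=P_l(u)+O(K/\rho)$. Substituting this for $z$ proves the first claim. The second follows from $DN(x)=(|x|^2+1)^{-1/2}(I-N(x)N(x)^\top)$.

The bound on $\sup|R_\rho|$ follows because $\sigma$ is Lipschitz and $|f_2|\le K$. If $|w_j\cdot u|>K/\rho$ for all $j$, then $w_j\cdot h_{l(j)}$ has the sign of $w_j\cdot u$, and the first claim gives $|R_\rho(u)|\le K\rho^{-2}$. The remaining directions have measure at most $K/\rho$, which gives the $L^2$ bound. ∎

The next lemma allows averages to replace queries. Put $s_j(x)=\operatorname{sign}(w_j\cdot x)$ and $s_S=\prod_{j\in S}s_j$.

**Lemma 2 (Conditioning).** *Let $F=\sum_{|S|\le2}s_Sp_S$, where each $p_S$ is a cubic form. Under Assumption 2(b),*
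$$\max_S\|p_S\|\le K\|F\|.$$

*Proof.* All these functions are positively homogeneous of degree three, so we may compute their norms under the standard Gaussian measure instead.

Fix $S=\{i,j\}$ and let $E=\operatorname{span}(w_i,w_j)$. Write the Gaussian vector as $x'+z$, with $x'\in E^\perp$ and $z\in E$. For $q\notin S$, the variable $w_q\cdot x'$ has standard deviation $\operatorname{dist}(w_q,E)\ge1/\kappa$. With $t=(10^4m\kappa)^{-1}$, the event
$$G=\{|w_q\cdot x'|>t\ \text{ for all }q\notin S\}$$
therefore has probability at least $1-10^{-4}$.

Fix $x'\in G$. On the disc $|z|\le t$, only the signs $s_i$ and $s_j$ vary. Thus $F(x'+\cdot)$ agrees, on each of four sectors, with a polynomial $Q_{\pm\pm}$ of degree at most three in two variables, and
$$4p_S(x'+\cdot)=Q_{++}-Q_{+-}-Q_{-+}+Q_{--}.\tag{2}$$
Each sector contains a disc of radius $t/(4\kappa)$, because the equations $w_i\cdot z=\pm1$, $w_j\cdot z=\pm1$ have solutions of norm at most $\sqrt2\kappa$.

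Polynomials of degree at most three in two variables form a space of dimension ten. By rescaling and equivalence of norms on this space, the Gaussian $L^2$ norm of each $Q_{\pm\pm}$ is at most $(\kappa/t)^{O(1)}$ times its $L^2$ norm on the corresponding small disc. The Gaussian density on $E$ is bounded below there. Hence (2) gives
$$\mathbb E_z\,p_S(x'+z)^2\le K\,\mathbb E_z\,F(x'+z)^2 .$$
Integrating over $G$ gives $\mathbb E[p_S^2\mathbf 1_G]\le K\,\mathbb EF^2$. By Cauchy–Schwarz and Fact 2,
$$\mathbb E[p_S^2\mathbf 1_{G^c}]\le0.27\,\mathbb Ep_S^2 .$$
This proves the claim for pairs.

Subtract all pair terms from $F$. The remainder has norm at most $K\|F\|$. The same argument, with $E=\operatorname{span}(w_j)$ and two half-intervals, bounds each $p_{\{j\}}$. Subtracting these terms as well leaves $p_\emptyset$. ∎

**Lemma 3 (Coefficients of $f_2$).** *Choose any $\bar w_j\in\{w_j,-w_j\}$ and define the signs $s_j$ using $\bar w_j$. On the sphere, almost everywhere, $f_2=\sum_{|S|\le2}s_Sp_S$ for cubic forms $p_S$ of norm at most $K$ with the following properties.*

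*(i) If $l(i)=l(j)$, then $p_{\{i,j\}}=0$. If $i\prec j$, then*
$$p_{\{i,j\}}(x)=\tfrac14b_j(\bar w_i\cdot x)\big[\,|x|^2(\bar w_j\cdot a_i)-(\bar w_j\cdot x)(a_i\cdot x)\big].\tag{3}$$

*(ii) As a linear function of $a_i$, the form (3) has least singular value at least $1/K$.*

*(iii) On the hyperplane $w_j\cdot x=0$,*
$$p_{\{j\}}(x)=\tfrac14b_j|x|^2\sum_{i\prec j}(\bar w_j\cdot a_i)(w_i\cdot x).$$

*Proof.* In $f_2$, replace $\Pi_u$ by $|x|^2I-xx^\top$ and substitute
$$\mathbf 1[w_j\cdot x>0]\,w_j=\tfrac12(w_j+s_j\bar w_j),\qquad \sigma(w_i\cdot x)=\tfrac12(w_i+s_i\bar w_i)\cdot x .$$
Collecting the terms with two signs gives (i). A term containing only $s_j$ arises from one of the two substitutions. Those from the second carry the factor $\bar w_j\cdot x$ and vanish on the hyperplane. Those from the first give (iii).

For (ii), the quadratic form in brackets has matrix
$$M=(\bar w_j\cdot a_i)I-\tfrac12(\bar w_ja_i^\top+a_i\bar w_j^\top).$$
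It satisfies $M\bar w_j=-\tfrac12\Pi_{w_j}a_i$ and $\operatorname{tr}M=(d-1)\,\bar w_j\cdot a_i$, so $|a_i|\le K\|M\|_F$. Multiplication by $\bar w_i\cdot x$ preserves the coefficient norm in an orthonormal basis containing $\bar w_i$, and $|b_j|\ge1/\kappa$. ∎

## Appendix B: Proof of Theorem 1

Let $\mathbb E_r$ denote expectation conditional on $r\le|x|\le2r$, where $r\ge K$. Under this conditioning, $u$ is uniform and independent of $\rho$, and $\mathbb E_ry^2\le Kr^2$.

Suppose $|\psi|\le B$ on this shell. By Assumption 1 and Chebyshev's inequality, $\mathbb E_r[y\psi(x)]$ and $\mathbb E_r[\psi(x)]$ can be estimated to error $t$, with probability $1-\delta'$, from $\mathrm{poly}(K,r,B,1/t,1/\delta')$ examples. We estimate at most $K$ such averages, using fresh examples each time and taking $\delta'=\delta/K$. All radii and inverse accuracies below are polynomial, so it suffices to work with the population averages.

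**Step 1: The linear terms.** Let $\eta$ be an accuracy to be fixed in Step 3. Write
$$f_1(u)=\lambda\cdot u+\tfrac12\sum_jb_j|w_j\cdot u|,\qquad\lambda=c+\tfrac12\sum_jb_jw_j .$$
By Lemma 1, for any estimate $\hat e$,
$$d\,\mathbb E_r[yu/\rho]=e+O(K/r),$$
$$d\,\mathbb E_r[(y-\hat e\cdot x)u]=\lambda+O\big(K/r+Kr|\hat e-e|\big).$$
Use the first identity to find $e$ to error $\eta^2/K$. Then use the second, with $r=K/\eta$, to find $\lambda$ to error $\eta$.

**Step 2: The neurons, without order or signs.** Let $n=2k+2$, and let $H_n(g)=(-1)^n\nabla^n\varphi(g)/\varphi(g)$ be the Hermite tensor, where $\varphi$ is the standard Gaussian density. For a unit vector $w$, integration by parts gives
$$\mathbb E[\sigma(w\cdot g)H_n(g)]=c_n\,w^{\otimes n},\qquad c_n=\mathrm{He}_{n-2}(0)/\sqrt{2\pi}\ne0 .$$
Put $\Psi(u)=c_n^{-1}\mathbb E_g\big[\,|g|\,H_n(|g|u)\big]$. This is an explicit even polynomial in $u$, bounded by $K$ on the sphere. Linear functions are orthogonal to it, and $f_1$ is positively homogeneous. Lemma 1 therefore gives
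$$\mathbb E_r[y\Psi(u)]=\sum_jb_jw_j^{\otimes n}+O(K/r).$$

Regard the sum as $\sum_jw_j^{\otimes k}\otimes w_j^{\otimes k}\otimes(b_jw_j^{\otimes2})$. By Assumption 2(a,b), Fact 1 applies with $\gamma=1/K$ and returns each $b_jw_j^{\otimes n}$ to error $\eta/K$. The top singular vector of its $d\times d^{n-1}$ flattening gives a unit vector $\hat w_j$, and contraction with $\hat w_j^{\otimes n}$ gives $\hat b_j$. After relabelling,
$$|\hat b_j-b_j|\le\eta,\qquad|\hat w_j-\bar w_j|\le\eta$$
for some $\bar w_j\in\{w_j,-w_j\}$.

**Step 3: The coefficients of $f_2$.** Define
$$Z=\rho\Big(y-\hat e\cdot x-\hat\lambda\cdot u-\tfrac12\sum_j\hat b_j|\hat w_j\cdot u|\Big).$$
By Lemma 1,
$$\big\|\,\mathbb E_r[Z\mid u]-f_2\big\|\le K(r^{-1/2}+r^2\eta).$$

Let $\phi(u)$ list the products of a cubic monomial with a sign $s_S$, $|S|\le2$, where the signs are defined using $\bar w_j$. By Lemma 3, $f_2=p\cdot\phi$ with $|p|\le K$. By Lemma 2,
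$$\Gamma=\mathbb E[\phi\phi^\top]\succeq I/K .$$
Define $\hat\phi$ in the same way using $\hat w_j$. It differs from $\phi$ only on a set of measure at most $K\eta$. Consequently,
$$\mathbb E_r[\hat\phi\hat\phi^\top]=\Gamma+O(K\eta),\qquad \mathbb E_r[Z\hat\phi]=\Gamma p+O\big(K(r^{-1/2}+r^2\eta)\big).$$
Given $t\in(0,1)$, choose $r=K/t^2$ and then $\eta=t/(Kr^2)$. Solving this linear system recovers every $p_S$ to error $t$.

The remaining steps use no data. Each quantity they compute has error at most $Kt$, provided $t\le1/K$.

**Step 4: The layers.** For $i\ne j$, evaluate $p_{\{i,j\}}$ at the unit vector in the direction of $\Pi_{w_j}\bar w_i$. By Lemma 3(i), the value is
$$\tfrac14b_j\,|\Pi_{w_j}w_i|\,C_{ij},\qquad C_{ij}=\mathbf 1[i\prec j]\;\bar w_j\cdot a_i .$$
When $j\prec i$, the value is zero because the form has the factor $\bar w_j\cdot x$. Since $|b_j|$ and $|\Pi_{w_j}w_i|$ are at least $1/\kappa$, we obtain every $C_{ij}$ to error $Kt$.

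Draw an arrow $i\to j$ when the estimate of $|C_{ij}|$ exceeds $1/(2\kappa\sqrt m)$. For $t\le1/K$, every arrow leads to a strictly later layer. By Assumption 2(c), each $i\notin J_L$ has $|v_i|\ge1/\kappa$. Hence $|C_{ij}|\ge1/(\kappa\sqrt m)$ for some $j$ in the next layer, and that arrow is drawn. The longest path starting at $i$ therefore has exactly $L-l(i)$ arrows. This determines $L$ and all the layers.

**Step 5: The vectors $a_i$.** For $i\notin J_L$, choose any $j\in J_L$ and solve (3) for $a_i$ by least squares. By Lemma 3(ii), the error is at most $Kt$.

**Step 6: The signs.** Write $w_i=\epsilon_i\bar w_i$ with $\epsilon_i=\pm1$. By Lemma 3(iii), evaluating $p_{\{j\}}$ on an orthonormal basis of $w_j^\perp$ gives
$$\sum_{i\prec j}\epsilon_i\,(\bar w_j\cdot a_i)\,\Pi_{w_j}\bar w_i .$$
Let $l<L$, and suppose the signs in the layers before $l$ are known. For all $j\in J_{l+1}$, subtract the terms of those layers. What remains is a linear system for $(\epsilon_i)_{i\in J_l}$. Up to sign changes of rows and columns, its columns are the vectors $v_i$ of Assumption 2(c).

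Least squares solves this system to error $Kt<1$, and rounding gives the signs exactly. Only exact signs are passed to the next layer, so errors do not accumulate.

Finally, put $\tilde w_j=w_j$ for $j\notin J_L$ and $\tilde w_j=\bar w_j$ for $j\in J_L$, and set
$$\tilde c=\lambda-\tfrac12\sum_jb_j\tilde w_j .$$
The sign changes of Section 2 preserve $\lambda$, so these are the parameters obtained from $\theta$ by such changes. We know them, together with $e$, the $b_j$ and the $a_j$, to total error $Kt$. Taking $t=\xi/K$ completes the proof. ∎

## Appendix C: Proof of Theorem 2

We will choose a radius $r$ and then an accuracy $\xi_0\le1/r$, with $r$ and $1/\xi_0$ polynomial in $d,m,\kappa$. Run Theorem 1 with accuracy $\xi_0$. Let $\theta$ now denote the representative of the target within distance $\xi_0$ of the estimate $\hat\theta$. It satisfies Assumption 2 with $(m+1)\kappa$ in place of $\kappa$. Until $r$ is fixed, $K$ does not depend on $r$.

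**Step 1: Fixing the activation pattern.** Let $\chi(u)$ be the indicator that $|\hat w_j\cdot u|\ge r^{-1/2}$ for all $j$. It vanishes on a set of measure at most $Kr^{-1/2}$. Any $F$ as in Lemma 2 satisfies $\sup|F|\le K\|F\|$ on the sphere. Hence, for $r\ge K$,
$$\|F\|\le2\|\chi F\|.\tag{4}$$

Lemma 1 uses only upper bounds on the weights for its first two claims, so these hold for every $\theta'$ with $|\theta'-\theta|\le1/r$. If $\rho\ge r$ and $\chi(u)=1$, the pre-activation of neuron $j$ under $\theta'$ is $\hat w_j\cdot u+O(K/r)$. It is therefore non-zero and has the sign of $w_j\cdot u$. Thus $\theta'\mapsto f_{\theta'}(\rho u)$ is smooth on this ball.

**Step 2: Derivatives.** Fix such an input and put $I_j=\mathbf 1[w_j\cdot u>0]$. A dot denotes differentiation in a direction $v=(\dot e,\dot c,\dot w,\dot b,\dot a)$. Put $\alpha=|(\dot c,\dot w,\dot b)|$ and $\beta=|\dot a|$. Then $\dot h_l=DN(x^{l-1})\dot x^{l-1}$, and
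$$\dot x^{l-1}=\sum_{i:\,l(i)<l}I_i\Big[\dot a_i\,(w_i\cdot h_{l(i)})+a_i\,(\dot w_i\cdot h_{l(i)})+a_i\,(w_i\cdot\dot h_{l(i)})\Big].\tag{5}$$
By Lemma 1, $M_1=\max_l|\dot x^{l-1}|$ satisfies $M_1\le K(\alpha+\beta)+(K/\rho)M_1$. For $r\ge K$, this gives $M_1\le K(\alpha+\beta)$.

Differentiate (5) again, with $|v|=1$. Since $D^2N$ is bounded, $M_2=\max_l|\ddot x^{l-1}|$ satisfies $M_2\le K+(K/\rho)M_2$, so $M_2\le K$. The first two derivatives of $f_{\theta'}(\rho u)$ are therefore at most $K\rho$ throughout the ball.

At $\theta$, equation (5) and Lemma 1 give
$$\dot h_l=\rho^{-1}\Pi_u\sum_{i:\,l(i)<l}\dot a_i\sigma(w_i\cdot u)+O\big(K(\alpha+\beta/\rho)/\rho\big).$$
Let $f_2^{\dot a}$ be $f_2$ with $\dot a$ in place of $a$. Differentiating (1), we obtain
$$\dot f(\rho u)=F_\rho(u)+O\big(K(\alpha+\beta/\rho)/\rho\big),\tag{6}$$
where
$$F_\rho(u)=(\rho\dot e+\dot c)\cdot u+\sum_jI_j\,(\dot b_jw_j+b_j\dot w_j)\cdot u+\rho^{-1}f_2^{\dot a}(u).$$

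**Step 3: The Jacobian is well conditioned.** After its linear terms are multiplied by $|u|^2=1$, the function $F_\rho$ has the form in Lemma 2. Only its last term has pair coefficients, so Lemmas 2 and 3(ii) give $\beta/\rho\le K\|F_\rho\|$.

That last term consequently has norm at most $K\|F_\rho\|$. Removing it and applying Lemma 2 again gives
$$\max_j|\dot b_jw_j+b_j\dot w_j|+|\rho\dot e+\dot c|\le K\|F_\rho\|.$$
Put $\omega^2=\sum_j(w_j\cdot\dot w_j)^2$. Taking inner products with $w_j$ bounds each $|\dot b_j|$ by $K(\|F_\rho\|+\omega)$, and the same bound then follows for $|\dot w_j|$.

Two radii $\rho\in[r,2r]$ and $\rho'\in[4r,8r]$ separate $\dot e$ from $\dot c$. Using (4) and (6),
$$r|\dot e|+\alpha+\frac\beta r\le K\Big(\|\chi\dot f(\rho\,\cdot)\|+\|\chi\dot f(\rho'\,\cdot)\|+\omega+\frac{\alpha+\beta/r}{r}\Big).$$
Fix $r$ to be a polynomial large enough for all the preceding bounds and at least twice this $K$. The last term is then absorbed on the left. From now on, $K$ may depend on $r$. Squaring and averaging over $\rho$ and $\rho'$ gives
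$$\mathbb E_r[\chi\dot f^2]+\mathbb E_{4r}[\chi\dot f^2]+\omega^2\ge|v|^2/K\qquad\text{for all }v.\tag{7}$$

**Step 4: Refinement.** Collect $n=K/\delta$ fresh examples from each of the two shells. By Assumption 1, this takes polynomially many draws. Define
$$\Phi(\theta')=\Big(\big(n^{-1/2}\chi(u_q)\,(f_{\theta'}(x_q)-y_q)\big)_{q\le2n},\ \big(\tfrac12(|w_j'|^2-1)\big)_{j\le m}\Big).$$
Then $\Phi(\theta)=0$, and $|D\Phi(\theta)v|^2$ is the empirical version of the left side of (7). The gradients are bounded by $K$, so Chebyshev's inequality applies to the entries of this quadratic form. With probability $1-O(\delta)$, we obtain
$$\sigma_{\min}(D\Phi(\theta))\ge1/K_1 ,$$
and $D\Phi$ is $K_1$-Lipschitz on the ball of radius $1/r$. Here $K_1$ is polynomial in $d,m,\kappa$ and does not depend on $\xi_0$.

Choose $\xi_0=\min(1/r,\,1/(8K_1^2))$ and let $A=D\Phi(\hat\theta)$. This matrix has full column rank, and its pseudoinverse has norm at most $2K_1$. The map
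$$\theta'\mapsto\theta'-A^+\Phi(\theta')$$
fixes $\theta$. On the ball of radius $\xi_0$ about $\theta$, its derivative $A^+(A-D\Phi(\theta'))$ has norm at most $4K_1^2\xi_0\le1/2$. Starting from $\hat\theta$, each iteration therefore halves the error.

Finally, $N$ is 1-Lipschitz, so $\Lambda\le K(1+m\kappa)^L$. After $O(L\log K+\log(1/\xi))$ iterations, the error is at most $\xi/(K(1+\Lambda))$. Corollary 1 and a rescaling of $\delta$ complete the proof. ∎

## Appendix D: Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Call a quantity *non-negligible* if it is at least $1/\mathrm{poly}(d,m,B,1/\tau,1/\delta)$. We use two observations.

First, a family of $n$ vectors is $\gamma/\sqrt n$-independent if each vector has distance at least $\gamma$ from the span of the others. Second, consider a polynomial of bounded degree in the perturbed weights, whose top-degree coefficients have non-negligible norm. By Fact 2, its absolute value is non-negligible except with probability $\delta/\mathrm{poly}(m)$. We use this polynomially many times and take a union bound.

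Gaussian tail bounds give the upper bounds on the norms. The second observation gives the lower bounds on $|w_j|$ and $|e\cdot a_j|$. Normalising the $w_j$ therefore changes all quantities in Assumption 2 by polynomial factors only, and (a) holds.

For (b), condition on all vectors except $w_j$. By the bound on $m$, some symmetric tensor $T$ of unit norm is orthogonal to every other $w_i^{\otimes k}$. The distance of $w_j^{\otimes k}$ from their span is at least $|\langle T,w_j^{\otimes k}\rangle|$, which is non-negligible. The same argument in degree one applies to any fixed family of at most $d$ of the $w_j$, and in particular to all triples.

For (c), fix a set $Q\subseteq J_{l+1}$ of size $\min(d,|J_{l+1}|)$. As just shown, the vectors $(w_j)_{j\in Q}$ are $\gamma$-independent for a non-negligible $\gamma$. Restrict each $v_i$ to the blocks in $Q$. These restrictions lie in $\bigoplus_{j\in Q}w_j^\perp$, whose dimension is at least $|J_l|$.

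Condition on all weights except $(a_i,w_i)$, and choose a unit vector $(z_j)_{j\in Q}$ in this space orthogonal to the other restrictions. Its inner product with $v_i$ is
$$a_i^\top\Big(\sum_{j\in Q}w_jz_j^\top\Big)w_i .$$
The matrix has Frobenius norm at least $\gamma$, so this bilinear form is non-negligible in absolute value. The first observation gives (c). ∎

**Proof of Proposition 2.** Put $R=d^s$ and $L=Rd^2+1$, with one neuron per layer. Fix a unit vector $e$, draw $w_1,\dots,w_L$ independently and uniformly from the sphere, and set $a_j=-w_j$ for $j<L$. The two networks $f_+$ and $f_-$ have $a_L=e$ and $a_L=-e$ respectively.

For large $d$, we have $L\le\binom{d+k-1}{k}$. The $w_j$ are normalised Gaussian vectors, so the argument above gives Assumption 2(b). Parts (a) and (c) then require only that $|e\cdot w_j|$ and $|w_j\cdot w_{j+1}|$ be at least $1/\mathrm{poly}(d)$. Thus both networks are regular, with $\kappa=\mathrm{poly}(d)$, with probability at least $0.9$.

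Let $l<L$ and $t=(|x^{l-1}|^2+1)^{-1/2}\le1$. Then
$$|x^l|^2=|x^{l-1}|^2-(2t-t^2)\,\sigma(w_l\cdot x^{l-1})^2 .$$
The norm never increases, so $|x|\le R$ implies $2t-t^2\ge t\ge1/(\sqrt2R)$ at every layer. Also $\mathbb E_w\,\sigma(w\cdot z)^2=|z|^2/(2d)$. Hence, for $|x|\le R$,
$$\mathbb E_w|x^{L-1}|^2\le R^2\Big(1-\frac1{3Rd}\Big)^{Rd^2}\le R^2\exp(-d/3).$$

Let $\mu=\Pr(|x|>R)+R^2\exp(-d/3)$. Since $|h_L|\le\min(1,|x^{L-1}|)$, we have $\mathbb E_w\mathbb E_x|h_L|^2\le\mu$. By Markov's inequality, some regular choice of weights has $\mathbb E_x|h_L|^2\le2\mu$.

For this choice, $f_+-f_-=2\sigma(w_L\cdot h_L)$. The Kullback–Leibler divergence between the two laws of one example is therefore at most $4\mu$. A $1/2$-accurate estimate determines whether $b_L=1$ or $b_L=-1$, so the two laws of $n$ examples must have total variation distance at least $1/3$. Pinsker's inequality gives $4\mu n\ge2/9$, that is, $n\ge1/(18\mu)$. ∎
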